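# Online Linear Optimization with Sparsity Constraints, One Coordinate at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the regret bound of Wang, Lu and Lin (2019) for online linear optimization over $k$-sparse vectors with semi-bandit feedback. Their algorithm and its parameters are left unchanged. A $k$-sparse update is an average of $k$ single-coordinate updates, so convexity reduces the analysis to one dimension, where it amounts to summing a geometric series. As an extension, we show that retuning the algorithm improves the bound by a factor of order $\sqrt{d\log T}$.

**Keywords:** Online learning, semi-bandit, sparsity, follow the perturbed leader

## 1. Introduction

Consider a learner who predicts linearly from $d$ features for $T$ rounds, but can afford to read only $k$ features per round. Its weight vector must be $k$-sparse, and it learns nothing about the features it skips. Wang, Lu and Lin (2019) gave an efficient algorithm for this problem with linear losses and weights in the unit $L_b$-ball. Their main theorem bounds its regret by $\mathcal O(\sqrt{\alpha T\log T})$, where $\alpha=k^{(b-1)/b}d^2\log d$.

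The difficult step is to show that the algorithm is stable. An update moves up to $k$ coordinates at once, by amounts that are random, possibly large, and of either sign. The original proof compares the learner with a virtual one that sees a round ahead, and changes measure in all the updated coordinates together. The result is a product of two random sums, whose diagonal and cross terms need separate moment estimates.

**Our results.** We prove the same theorem by splitting each update into its coordinates before estimating anything. The proof consists of two short lemmas and a telescoping sum. It has no cross terms, uses no independence between different resampling counters, and needs no bound on the size of an update. It also avoids the virtual learner, the order statistics of the perturbation, and Hessians.

The argument closes a gap as well. The proof of Lemma 6 of Wang et al. bounds a product $(1-e^s)A$ by $|s||A|$. This fails when $s>0>A$, a case that signed losses allow. We keep the exponential, and show that the algorithm's exploration pays for it.

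The proof is complete in Section 3. Section 4 sharpens the splitting step to obtain bounds beyond the original theorem.

**Related works.** The algorithm builds on follow the perturbed leader (Kalai and Vempala, 2005) and on the geometric resampling of Neu and Bartók (2016). The bias calculation in Lemma 2(a) is due to the latter and also appears in Wang et al. We use the standard smoothed potential of Abernethy et al. (2014), which Abernethy et al. (2015) applied to bandits.

The closest analysis we know is that of Lattimore and Szepesvári (2020, Chapter 30). It bounds the Hessian of this potential under the same perturbation, for binary actions and nonnegative losses. Wei (2026) handles signed rewards in linear bandits with a different, adaptive perturbation, and controls the Hessian through Fisher information.

Using exploration to control an exponential remainder goes back to Auer et al. (2002). Averaging single-coordinate steps is a familiar device in parallel coordinate descent (see Richtárik and Takáč, 2016, for background). Our contribution is to apply that device to the potential, so that stability follows from the moment generating function of one counter.

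## 2. Preliminaries

Let $d,T\ge2$, $1\le k\le d$ and $b\in[1,\infty]$. Logarithms are natural, and $\mathbf e_i$ is the $i$th standard basis vector. The feasible set is
$$\mathcal K=\{\mathbf w\in\mathbb R^d:\|\mathbf w\|_0\le k,\ \|\mathbf w\|_b\le1\}.$$
Put $\kappa=k^{(b-1)/b}$, with $\kappa=k$ for $b=\infty$. Every $\mathbf w\in\mathcal K$ has $\|\mathbf w\|_\infty\le1$ and, by Hölder's inequality, $\|\mathbf w\|_1\le\kappa$.

The loss vectors $\boldsymbol\theta_1,\dots,\boldsymbol\theta_T\in[-1,1]^d$ are arbitrary. In round $t$ the learner plays $\mathbf w_t\in\mathcal K$ and observes $\theta_{t,i}$ for $i$ in the support $Q_t$ of $\mathbf w_t$. If $\mathbf w_*\in\mathcal K$ minimizes the total loss, the regret is
$$R=\sum_{t=1}^T\mathbb E\langle\mathbf w_t-\mathbf w_*,\boldsymbol\theta_t\rangle .$$
Trivially $R\le2\kappa T$. We write $\mathbb E_t$ for expectation given the history before round $t$.

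Let $U(\mathbf y)$ be a maximizer of $\langle\mathbf w,\mathbf y\rangle$ over $\mathbf w\in\mathcal K$, with ties broken by any fixed measurable rule. Let $\mathbf Z$ have density $f(\mathbf z)=2^{-d}e^{-\|\mathbf z\|_1}$, and define
$$\Phi(\mathbf x)=\mathbb E\max_{\mathbf w\in\mathcal K}\langle\mathbf w,\mathbf x+\mathbf Z\rangle,\qquad
\mathbf u(\mathbf x)=\mathbb E\,U(\mathbf x+\mathbf Z),\qquad
p_i(\mathbf x)=\Pr[U_i(\mathbf x+\mathbf Z)\ne0].$$
The potential $\Phi$ is convex with subgradient $\mathbf u(\mathbf x)$ at $\mathbf x$, because
$$\Phi(\mathbf x')\ge\mathbb E\langle U(\mathbf x+\mathbf Z),\mathbf x'+\mathbf Z\rangle=\Phi(\mathbf x)+\langle\mathbf u(\mathbf x),\mathbf x'-\mathbf x\rangle .$$

## 3. Analysis of Follow the Perturbed Sparse Leader

Algorithm 1 restates the algorithm of Wang et al. Its parameters are
$$\eta=\sqrt{\frac{\kappa\log d}{d^2T\log T}},\qquad\gamma=c_0d\eta\log T,\qquad M=\Big\lceil\frac{d\log T}{k\gamma}\Big\rceil,\tag{1}$$
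where $c_0>0$ is a constant such that $\gamma<1$.

> **Algorithm 1** (Wang, Lu and Lin, 2019). Set $\mathbf x_1=\mathbf 0$. For $t=1,\dots,T$:
>
> 1. With probability $1-\gamma$, play $\mathbf w_t=U(\mathbf x_t+\mathbf Z_t)$ for a fresh $\mathbf Z_t\sim f$. Otherwise play $k^{-1/b}$ times the indicator vector of a uniformly random set of $k$ coordinates.
> 2. For each $i$, draw independent copies of $\mathbf w_t$ until one is nonzero in coordinate $i$, or until $M$ have been drawn. Let $h_{t,i}$ be the number drawn.
> 3. Set $\hat\theta_{t,i}=\theta_{t,i}h_{t,i}\mathbb 1_{i\in Q_t}$ and $\mathbf x_{t+1}=\mathbf x_t-\eta\hat{\boldsymbol\theta}_t$.

Let $\psi(s)=e^s-1-s$, which is increasing for $s\ge0$. The first lemma, proved in Subsection 3.1, charges a sparse update to its coordinates separately.

**Lemma 1** *For all $\mathbf x,\mathbf v\in\mathbb R^d$ with $\|\mathbf v\|_0\le k$,*
$$\Phi(\mathbf x+\mathbf v)-\Phi(\mathbf x)\le\langle\mathbf u(\mathbf x),\mathbf v\rangle+\frac1k\sum_{i=1}^dp_i(\mathbf x)\,\psi(k|v_i|).$$

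The second, proved in Subsection 3.2, concerns a single coordinate of the estimator.

**Lemma 2** *For all $t$ and $i$:*

*(a) $|\mathbb E_t\hat\theta_{t,i}-\theta_{t,i}|\le1/T$.*

*(b) If $0<\lambda<\gamma k/d$, then $(1-\gamma)\,p_i(\mathbf x_t)\,\mathbb E_t\psi(\lambda|\hat\theta_{t,i}|)\le\lambda^2$.*

In Subsection 3.3 we combine them to obtain the main theorem of Wang et al.

**Theorem 3** *With the parameters (1), Algorithm 1 has regret $\mathcal O(\sqrt{\alpha T\log T})$, where $\alpha=k^{(b-1)/b}d^2\log d$. The hidden constant depends only on $c_0$, and is at most $6+2c_0$ once $T>e^{1/c_0}$.*

### 3.1. Proof of Lemma 1

The point $\mathbf x+\mathbf v$ is the average of the points $\mathbf x+kv_i\mathbf e_i$, taken over any $k$ coordinates that include the support of $\mathbf v$. By convexity,
$$\Phi(\mathbf x+\mathbf v)-\Phi(\mathbf x)\le\frac1k\sum_{i=1}^d\big[\Phi(\mathbf x+kv_i\mathbf e_i)-\Phi(\mathbf x)\big].\tag{2}$$
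A shift by $r\mathbf e_i$ changes $f$ by a factor between $e^{-|r|}$ and $e^{|r|}$. Since $|U_i|\le\mathbb 1_{U_i\ne0}$,
$$|u_i(\mathbf x+r\mathbf e_i)-u_i(\mathbf x)|=\Big|\int U_i(\mathbf x+\mathbf z)\big(f(\mathbf z-r\mathbf e_i)-f(\mathbf z)\big)\,d\mathbf z\Big|\le(e^{|r|}-1)\,p_i(\mathbf x).$$
A convex function on the line is the integral of its subgradient. Hence, for $s$ of either sign,
$$\Phi(\mathbf x+s\mathbf e_i)-\Phi(\mathbf x)=\int_0^su_i(\mathbf x+r\mathbf e_i)\,dr\le s\,u_i(\mathbf x)+p_i(\mathbf x)\,\psi(|s|).\tag{3}$$
Substituting (3) into (2), with $s=kv_i$, proves the lemma. ∎

### 3.2. Proof of Lemma 2

Condition on the history before round $t$. The event $i\in Q_t$ has probability
$$q=(1-\gamma)\,p_i(\mathbf x_t)+\gamma k/d .$$
The counter $h_{t,i}$ is independent of this event. It is distributed as $\min\{G,M\}$, where $G$ is geometric on $\{1,2,\dots\}$ with mean $1/q$.

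(a) We have $q\,\mathbb E_th_{t,i}=q\sum_{n=0}^{M-1}(1-q)^n=1-(1-q)^M$. So the bias is at most $(1-q)^M\le e^{-M\gamma k/d}\le1/T$.

(b) As $1-q<1-\lambda\le e^{-\lambda}$, summing a geometric series gives
$$\mathbb E\,e^{\lambda G}=\frac{q}{e^{-\lambda}-(1-q)}\le\frac q{q-\lambda}.$$
Therefore
$$\mathbb E_t\psi(\lambda|\hat\theta_{t,i}|)\le q\,\mathbb E\,\psi(\lambda G)\le q\Big(\frac q{q-\lambda}-1-\frac\lambda q\Big)=\frac{\lambda^2}{q-\lambda}.$$
Finally, $q-\lambda>(1-\gamma)p_i(\mathbf x_t)$, because the exploration term $\gamma k/d$ exceeds $\lambda$. ∎

### 3.3. Proof of Theorem 3

Let $B=\sqrt{\alpha T\log T}$. Since $d,T\ge2$, we have $2\kappa\le2d\le2.1B$. If $T\le e^{1/c_0}$, the trivial bound gives $R\le2.1e^{1/c_0}B$. So assume $T>e^{1/c_0}$, which by (1) means $k\eta<\gamma k/d$.

Write $\mathbf u_t=\mathbf u(\mathbf x_t)$ for the mean action in round $t$ when the algorithm does not explore. Exploration costs at most $2\kappa\gamma$ per round. By Lemma 2(a), replacing $\boldsymbol\theta_t$ with $\hat{\boldsymbol\theta}_t$ costs at most $2\kappa/T$ per round. Thus
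$$R\le(1-\gamma)\,\mathbb E\sum_t\langle\mathbf u_t-\mathbf w_*,\hat{\boldsymbol\theta}_t\rangle+2\kappa\gamma T+2\kappa .$$

The potential starts and ends at values satisfying
$$\Phi(\mathbf 0)\le\kappa\,\mathbb E\|\mathbf Z\|_\infty\le\kappa\int_0^\infty\min\{1,de^{-s}\}\,ds=\kappa(1+\log d),$$
$$\Phi(\mathbf x_{T+1})\ge\langle\mathbf w_*,\mathbf x_{T+1}+\mathbb E\mathbf Z\rangle=-\eta\sum_t\langle\mathbf w_*,\hat{\boldsymbol\theta}_t\rangle .$$
Summing Lemma 1 over the $k$-sparse updates $-\eta\hat{\boldsymbol\theta}_t$ therefore gives
$$\sum_t\langle\mathbf u_t-\mathbf w_*,\hat{\boldsymbol\theta}_t\rangle\le\frac{\kappa(1+\log d)}\eta+\frac1{k\eta}\sum_{t,i}p_i(\mathbf x_t)\,\psi(k\eta|\hat\theta_{t,i}|).$$
Applying Lemma 2(b) with $\lambda=k\eta$ to each of the $dT$ terms, we get
$$R\le\frac{\kappa(1+\log d)}\eta+\eta kdT+2\kappa\gamma T+2\kappa.\tag{4}$$
By (1), $(\kappa\log d)/\eta=\eta d^2T\log T=B$. Since $\kappa\le k\le d$ and $1/\log2<1.45$, the four terms of (4) are at most $2.45B$, $1.45B$, $2c_0B$ and $2.1B$. Their sum is $(6+2c_0)B$. ∎

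## 4. Extensions

So far we have used only the sparsity of the actions and their two norm bounds. The particular shape of $\mathcal K$ gives more. Nothing in this section is needed for Theorem 3.

### 4.1. A sharper splitting

The next lemma rests on the known submodularity of top-$k$ norms (see, e.g., Patton et al., 2023). We prove the form we need.

**Lemma 4** *For all $\mathbf x,\mathbf v\in\mathbb R^d$, inequality (2) holds with both occurrences of $k$ replaced by $2$.*

**Proof** Let $N(\mathbf y)=\max_{\mathbf w\in\mathcal K}\langle\mathbf w,\mathbf y\rangle$. For $b>1$, let $a$ be the conjugate exponent of $b$. By Hölder duality, $N(\mathbf y)^a$ is the sum of the $k$ largest values $|y_i|^a$, so
$$N(\mathbf y)=\Big(\int_0^\infty\min\{k,n_s(\mathbf y)\}\,ds\Big)^{1/a},\qquad n_s(\mathbf y)=\#\{i:|y_i|^a>s\}.\tag{5}$$
For $b=1$, the same formula holds with $k$ and $a$ replaced by $1$.

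Fix $\mathbf y$. Call $\mathbf v$ *aligned* if the numbers $|y_i+v_i|-|y_i|$ are all nonnegative or all nonpositive. Call a function $F\ge0$ *good* if it is a nondecreasing function of the absolute values of the coordinates and, for every aligned $\mathbf v$,
$$F(\mathbf y+\mathbf v)-F(\mathbf y)\le\sum_i\delta_i,\qquad\text{where }\delta_i=F(\mathbf y+v_i\mathbf e_i)-F(\mathbf y).$$
Each $n_s$ is good, with equality, and integrals of good functions are good. If $F$ is good and $g:[0,\infty)\to[0,\infty)$ is concave and nondecreasing, then $g\circ F$ is good. Indeed, the $\delta_i$ share a sign, so with $c=F(\mathbf y)$,
$$g(F(\mathbf y+\mathbf v))-g(c)\le g\Big(c+\sum_i\delta_i\Big)-g(c)\le\sum_i\big[g(c+\delta_i)-g(c)\big].$$
By (5), $N$ is good.

For an arbitrary $\mathbf v$, write $2\mathbf v=\mathbf v'+\mathbf v''$ with $\mathbf v',\mathbf v''$ aligned and disjointly supported. Convexity gives $N(\mathbf y+\mathbf v)\le\frac12N(\mathbf y+\mathbf v')+\frac12N(\mathbf y+\mathbf v'')$, and hence
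$$N(\mathbf y+\mathbf v)-N(\mathbf y)\le\frac12\sum_i\big[N(\mathbf y+2v_i\mathbf e_i)-N(\mathbf y)\big].$$
Put $\mathbf y=\mathbf x+\mathbf Z$ and take expectations. ∎

Now repeat the derivation of (4), using Lemma 4 in place of (2) and taking $\lambda=2\eta$. For any $\eta>0$ and $\gamma<1$ with $2\eta<\gamma k/d$, and with $M$ as in (1), this gives
$$R\le\frac{\kappa(1+\log d)}\eta+2\eta dT+2\kappa\gamma T+2\kappa.\tag{6}$$

### 4.2. Other choices of parameters

**Theorem 5** *Let $\eta=\sqrt{\kappa\log d/(dT)}$ and $\gamma=3d\eta/k$, with $M$ as in (1). If $\gamma<1$, Algorithm 1 has regret at most $13\sqrt{\kappa dT\log d}$. If $\gamma\ge1$, every algorithm satisfies this bound.*

**Proof** Let $B'=\sqrt{\kappa dT\log d}=\eta dT=(\kappa\log d)/\eta$. If $\gamma<1$, the terms of (6) are at most $2.45B'$, $2B'$, $6B'$ and $2B'$. Otherwise $k\le3d\eta$, and $R\le2kT\le6B'$. ∎

**Remark:** In (1) one may wish to shrink $c_0$ with the dimension. For example, $c_0=1/\sqrt{\kappa\log d}$ makes $\gamma<1$ for all $d$, $k$ and $T$ at once. The bound of Theorem 3 stays uniform under such choices: if $c/\sqrt{\kappa\log d}\le c_0\le2$, its hidden constant depends only on $c$. There are three cases.

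- If $c_0k\log T>2$, then (6) applies and gives $R\le(6+2c_0)B$ as before.
- If $T\le d$, then $R\le2\kappa T\le2d\sqrt{\kappa T}\le3B$.
- Otherwise $2\ge c_0k\log T\ge c\sqrt{\log T}$, so $T\le e^{4/c^2}$ and $R\le2\kappa T\le2.1e^{4/c^2}B$.
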